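# The Boundary Point Method Can Fail to Converge Strongly on Every Convex Body Missing the Anchor in an Infinite-Dimensional Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $T$ is a nonexpansive self-mapping, with a fixed point, of a closed convex set $C$ in a real Hilbert space $H$. For the case $0\notin C$, He and Zhu (2013) proposed the boundary point method, which moves toward the anchor $0$ only as far as $C$ allows. Their strong convergence theorem has hypotheses that depend on the iterates. We ask whether some shape of $C$, or a better choice of parameters, guarantees strong convergence. If $H$ is infinite-dimensional and $C$ has nonempty interior, the answer is no. For every such $C$ and every anchor $u\notin C$, we construct a gradient-projection mapping $T$ with a unique fixed point, and a nonempty open set of initial points, from which every sequence with $x_{n+1}\in C\cap\operatorname{co}\{u,x_n,Tx_n\}$ stays a fixed distance away from that fixed point. We also show that, under the usual step-size conditions, the iteration of He and Zhu always converges weakly. It converges strongly for all $T$ and all initial points if and only if $0\in C$ or $C$ is boundedly compact.

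## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $T:C\to C$ is nonexpansive with nonempty fixed point set $\operatorname{Fix}(T)$. The element of least norm in $\operatorname{Fix}(T)$ is written $x^\dagger$.

Mann's iteration [1] takes $x_{n+1}$ in the segment $[x_n,Tx_n]$. Genel and Lindenstrauss [2] showed that it need not converge strongly. The standard remedy is to add an anchor $u\in C$, as in Halpern's scheme [3]
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n. \tag{1}$$
Wittmann [4] proved that (1) converges strongly if
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \sum|\alpha_{n+1}-\alpha_n|<\infty. \tag{2}$$
Kim and Xu [5] combined (1) with a Mann step.

To reach $x^\dagger$ one wants the anchor $u=0$, which may lie outside $C$. To avoid projecting back onto $C$, He and Zhu [6] set $h(x)=\inf\{\lambda\in[0,1]:\lambda x\in C\}$ and introduced the *boundary point method*
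$$\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
x_{n+1}&=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n,\qquad \lambda_n=\max_{i\le n}h(x_i).
\end{aligned} \tag{3}$$
They proved [6, Theorem 10] that $x_n\to x^\dagger$ provided that
$$\text{(D1) } \frac{\alpha_n}{1-\lambda_n}\to0,\qquad \text{(D2) } \sum\alpha_n(1-\lambda_n)=\infty,\qquad \text{(D3) } \sum|\alpha_{n+1}-\alpha_n|<\infty.$$
He and Yang [7] developed Halpern-type versions, also under additional assumptions. The numbers $\lambda_n$, however, are produced by the iteration, so the user does not control (D1) and (D2). This raises a question.

*On which sets $C$ does moving toward an exterior anchor, without leaving $C$, force strong convergence?*

One might hope that roundness of $C$ suffices, at least when the fixed point is unique and the parameters are chosen adaptively. Our main result, Theorem 9, shows that no convex body missing the anchor has this property when $\dim H=\infty$. On each such body, a single mapping with a unique fixed point defeats, from an open set of initial points, every scheme whose next iterate is a feasible convex combination of the anchor, $x_n$ and $Tx_n$. For the particular iteration (3) under (2), Theorem 11 answers the question for all closed convex sets.

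Failure of strong convergence is known for many methods without an anchor. These include the proximal point algorithm [8], alternating projections [9], gradient projection [10] and, recently, Cesàro means of firmly nonexpansive iterates, FISTA and the Douglas–Rachford algorithm for normal cones [11–13]. In those examples the sets are chosen to suit the construction. Shrinking such an example into the interior of a given $C$ does not answer our question, because under (2) an orbit with $\sup h(x_n)<1$ satisfies (D1)–(D3) and converges strongly. We therefore make the orbit follow the prescribed boundary of $C$.

This leads to the problem of finding a suitable weakly null curve on a sphere along which a given convex function converges. By the distortion theorem [14], the function need not be nearly constant on the sphere of any infinite-dimensional subspace. Lemma 6 overcomes this by a dichotomy based on the spreading models of Brunel and Sucheston [15]. The idea of an orbit drifting through an orthonormal sequence comes from [2, 9]. The link between self-contracted curves and gradients of convex functions, which guides our construction, is developed in [16, 17].

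Section 2 collects known facts. In Section 3 we construct the curve and then prove the two theorems.

## 2. Preliminaries

We use the following notation.

1. $\to$ and $\rightharpoonup$ denote strong and weak convergence.
2. $B(x,r)$ is a closed ball, and $\operatorname{co}$ denotes the convex hull.
3. $P_K$ is the metric projection onto $K$, and $d(x,K)=\|x-P_Kx\|$.
4. A *convex body* is a closed convex set with nonempty interior, possibly unbounded.
5. A closed set is *boundedly compact* if its bounded closed subsets are compact.

**Lemma 1** (see [18]). *Let $K\subset H$ be nonempty, closed and convex.*

(i) *$P_K$ and $I-P_K$ are nonexpansive, and $\frac12d(\cdot,K)^2$ is convex with gradient $I-P_K$.*

(ii) *If $N$ is a closed convex cone with polar cone $N^\circ$, then $I-P_{N^\circ}=P_N$.*

(iii) *If $\Phi$ is convex and differentiable, the fixed points of $P_K(I-\nabla\Phi)$ are the minimizers of $\Phi$ on $K$.*

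**Lemma 2** (see [18, 19]). (i) *If $\{x_n\}\subset C$ is bounded and $x_n-Tx_n\to0$, then its weak cluster points lie in $\operatorname{Fix}(T)$. If also $\|x_n-z\|$ converges for every $z\in\operatorname{Fix}(T)$, then $\{x_n\}$ converges weakly.*

(ii) *If $0\le s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$, then $s_n\to0$.*

**Lemma 3** (see [20]). *A continuous convex function on $H$ is Fréchet differentiable on a dense set.*

The next lemma is Ramsey's theorem combined with a diagonal argument.

**Lemma 4** (cf. [15]). *For each $m\ge1$, let $\pi_m$ map the increasing $m$-tuples of positive integers into a compact metric space $X_m$. Then there are integers $k_1<k_2<\cdots$ and points $\bar\pi_m\in X_m$ such that $\pi_m(k_{n_1},\dots,k_{n_m})$ is within $e^{-n_1}$ of $\bar\pi_m$ whenever $m\le n_1<\dots<n_m$.*

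A function $g$ on an interval is *$M$-semiconvex* if $g(t)+Mt^2$ is convex. Its one-sided derivatives then satisfy
$$\frac{g(t)-g(t-d)}d-Md\le g'_\pm(t)\le\frac{g(t+d)-g(t)}d+Md. \tag{4}$$
If $g$ is also Lipschitz, then $g'_+$ has finite one-sided limits everywhere. If $f$ is convex and $1$-Lipschitz and a curve $w$ has a $2M$-Lipschitz derivative, then $f\circ w$ is $M$-semiconvex, because $\|w(t)-\frac12(w(t+d)+w(t-d))\|\le Md^2$.

## 3. Convergence of the Iterative Algorithm

We begin with the curves from which the orbit is built. Let $\phi(x)=\sin^2\pi x$ on $[0,1]$ and $\phi=0$ elsewhere. For an integer $k\ge3$, the *wave of order $k$* over an orthonormal sequence $\{e_i\}_{i\ge1}$ is
$$a(t)=\sum_ia_i(t)e_i,\qquad a_i(t)=\sqrt{\frac8{3k}}\;\phi\Big(\frac ik-t\Big),\qquad t\ge0. \tag{5}$$
At time $t$ it uses only the $k$ indices with $kt<i\le kt+k$. In particular, $a(t)\rightharpoonup0$.

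**Lemma 5.** *Every wave satisfies $\|a\|=1$ and $\|a'\|=2\pi/\sqrt3$, and $a'$ is $23$-Lipschitz. Moreover,*
$$\langle a'(s),a(t)\rangle\ge\tfrac12\langle a(s),a(t)\rangle\ge0\qquad\text{for } t\ge s+\tfrac1{20}. \tag{6}$$

*Proof.* The functions $\cos2\pi x$ and $\cos4\pi x$ sum to zero over $k$ consecutive points with spacing $1/k$. This gives $\|a\|^2=1$, $\|a'\|^2=4\pi^2/3$ and, almost everywhere, $\|a''\|^2=16\pi^4/3<23^2$.

Put $t_1=s+1/20$. Since $\langle a'(s),a(s)\rangle=0$, Taylor's formula gives
$$\langle a'(s),a(t_1)\rangle\ge\frac{13}{20}-\frac{4\cdot23}{800}>\frac12.$$
Hence $\sum_ib_ia_i(t_1)>0$, where $b_i=a_i'(s)-\frac12a_i(s)$. We have
$$b_i=\Big(-2\pi\cot\pi\big(\tfrac ik-s\big)-\tfrac12\Big)a_i(s)$$
when $a_i(s)>0$, and $b_i=0$ otherwise. Let $j$ be the least index with $b_j>0$. Then $b_i\le0$ for $i<j$ and $b_i\ge0$ for $i\ge j$. Also $j/k-s\in(\frac12,1)$, so $a_j(t_1)>0$.

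For $t\ge t_1$ put $\varrho=a_j(t)/a_j(t_1)$. As $\phi$ is log-concave, $a_i(t)\le\varrho a_i(t_1)$ for $i<j$, and $a_i(t)\ge\varrho a_i(t_1)$ for $i\ge j$. Therefore $\sum b_ia_i(t)\ge\varrho\sum b_ia_i(t_1)\ge0$, which is (6). ∎

Next we combine waves so that a given convex function converges along the resulting curve. "Piecewise" always refers to a locally finite partition.

**Lemma 6.** *Let $f$ be convex and $1$-Lipschitz on the unit ball of an infinite-dimensional Hilbert space, and let $\varepsilon>0$. There are $m\in\{1,3\}$, waves $a^1,\dots,a^m$ in mutually orthogonal subspaces, positive continuous piecewise smooth functions $\xi_1,\dots,\xi_m$, and a number $\ell$ such that, for $t\ge0$,*
$$\sum_j\xi_j^2=1,\qquad|\xi_j'|\le\varepsilon\xi_j,\qquad\Big|f\Big(\sum_j\xi_j(t)a^j(t)\Big)-\ell\Big|\le\varepsilon e^{-t}. \tag{7}$$

*Proof.* Let $X_m$ be the set of $1$-Lipschitz functions on the unit ball of $\mathbb R^m$ with value $f(0)$ at $0$. It is compact in the uniform norm. By Lemma 4, there are an orthonormal sequence $\{e_i\}$ and functions in $X_m$, all denoted by $F$, such that
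$$\Big|f\Big(\sum_{i=1}^mc_ie_{n_i}\Big)-F(c_1,\dots,c_m)\Big|\le e^{-n_1}\qquad(m\le n_1<\dots<n_m,\ \|c\|\le1). \tag{8}$$

Let $b^k\in\mathbb R^k$ be the unit vector of coefficients of a wave of order $k$ at time $0$. A second use of Lemma 4 gives $3\le k_1<k_2<\cdots$ and $G\in X_3$ with
$$\big|F(\xi_1b^{k_n},\xi_2b^{k_{n+1}},\xi_3b^{k_{n+2}})-G(\xi)\big|\le e^{-n}\qquad(n\ge3,\ \|\xi\|\le1), \tag{9}$$
where the three vectors are concatenated. Let $\Sigma$ be the set of unit vectors in $\mathbb R^3$ with nonnegative coordinates.

*Case 1: $G$ equals a constant $\ell$ on $\Sigma$.* Choose successive blocks $I_n$ of $k_n$ integers with $\min I_n\ge k_n+k_{n+1}+k_{n+2}$. Let $g_n$ be the vector with coefficients $b^{k_n}$ on $\{e_i:i\in I_n\}$. These vectors are orthonormal. Let $a$ be the wave of order $3$ over $\{g_{N+i}\}_{i\ge1}$, where $N\ge3$. At time $t$ it is a combination of $g_n,g_{n+1},g_{n+2}$, with $n>N+3t$ and coefficients in $\Sigma$. By (8) and (9),
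$$|f(a(t))-\ell|\le2e^{-N-3t}.$$
So (7) holds with $m=1$ when $N$ is large.

*Case 2: $G$ is not constant on $\Sigma$.* Then $G$ is nonconstant on some great-circle arc whose points have positive coordinates. Being Lipschitz, it has a nonzero derivative at an interior point of that arc. Hence there are $\kappa,d>0$, a number $\ell$, and a unit-speed great-circle arc $\zeta(\theta)$, $|\theta|\le2d$, with positive coordinates, such that
$$|G(\zeta(\theta))-\ell-\kappa\theta|\le\kappa d/20,\qquad12d\le\kappa/10. \tag{10}$$

Let $0<\beta<\min\{1,\kappa d/20\}$. Choose $n\ge3$ and $N\ge k_{n+2}$ with $4/k_n+e^{-N}+e^{-n}\le\beta$. For $j=1,2,3$, put $l_j=k_{n+j-1}$, and let $a^j$ be the wave of order $l_j$ over $\{e_{3(i+jN)+j}\}_{i\ge1}$. These waves lie in orthogonal subspaces.

At every time, the indices used by $a^j$ precede those used by $a^{j+1}$, and all of them exceed $3N\ge l_1+l_2+l_3$. At multiples of $1/l_j$, the coefficient vector of $a^j$ is $b^{l_j}$. At other times it is within $4/l_j$ of $b^{l_j}$. Thus (8) and (9) give
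$$|\Psi(t,\theta)-G(\zeta(\theta))|\le\beta,\qquad\text{where }\Psi(t,\theta)=f\Big(\sum_j\zeta_j(\theta)a^j(t)\Big). \tag{11}$$

The function $\Psi$ is $12$-semiconvex in each variable. Applying (4) in $t$ with step $\sqrt\beta$ shows that $\Psi(\cdot,\theta)$ is $14\sqrt\beta$-Lipschitz on $[1,\infty)$. Applying (4) in $\theta$ with step $d$, and using (10) and (11), shows that
$$\partial_\theta\Psi\ge\kappa-\kappa/5-12d\ge\kappa/2\qquad(|\theta|\le d).$$
Also $\Psi(t,-d)<\ell<\Psi(t,d)$. So $\Psi(t,\theta(t))=\ell$ defines a function $\theta:[1,\infty)\to(-d,d)$ with Lipschitz constant at most $28\sqrt\beta/\kappa$.

Take $\beta$ so small that this constant is at most $\varepsilon\min_{j,\theta}\zeta_j(\theta)$. Replace $\theta$ by a piecewise affine interpolant within $\varepsilon e^{-t}$ of it. This does not increase the Lipschitz constant. Since $\Psi$ is $1$-Lipschitz in $\theta$, the functions $\xi_j=\zeta_j\circ\theta$ satisfy (7) on $[1,\infty)$. Finally, replace $t$ by $t+1$, which turns each wave into a wave over a tail of its sequence. ∎

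We now lift the curve to the graph of $f$ and inscribe a polygon in it.

**Lemma 7.** *Let $\dim H=\infty$, let $\nu$ be a unit vector, let $E=\nu^\perp$, and let $0<\varepsilon\le1/600$. Suppose that $f$ is convex and $\varepsilon$-Lipschitz on $E\cap B(0,4)$, and put*
$$\delta(x)=\langle x,\nu\rangle-f(P_Ex).$$
*There are points $z_k$ $(k\ge0)$ with $\delta(z_k)=0$ and $\|P_Ez_k\|\le1+\varepsilon$, a point $p$, and a nonincreasing sequence $\eta_k\in(0,\varepsilon]$ with the following properties, where $d_k=\|z_k-z_{k-1}\|$ and $q_k=(z_k-z_{k-1})/d_k$ for $k\ge1$:*

(Z1) *$z_k\rightharpoonup p$, $\ 1\le\|z_k-p\|\le5/4$, $\ 0<d_k\le\varepsilon$, and $d_k\to0$;*

(Z2) *$\langle q_k,z_j-z_k\rangle\ge2\eta_k\|z_j-z_k\|$ for $j\ge k$;*

(Z3) *$\|q_{k+1}-q_k\|\le12\varepsilon$;*

(Z4) *$\delta(z_{k-1}+sq_k)\le\varepsilon\eta_k\min\{s,d_k-s\}$ for $0\le s\le d_k$.*

*Proof.* Apply Lemma 6 in $E$. Put $r(t)=1+\varepsilon e^{-t}$ and $\chi_j=r\xi_j$, and define
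$$w=\sum\chi_ja^j,\qquad b=\sum\chi_j(a^j)',\qquad g=f\circ w,\qquad\gamma=w+g\nu,\qquad p=\ell\nu.$$
Derivatives below are right derivatives. We have $\|w\|=r$, $|\chi_j'|\le2\varepsilon\chi_j$, $\|w'-b\|\le3\varepsilon$, $|g'|\le5\varepsilon$ and $|g(t)-\ell|\le2\varepsilon e^{-t}$. With Lemma 5 this yields
$$\gamma(t)\rightharpoonup p,\qquad1\le\|\gamma(t)-p\|\le5/4, \tag{12}$$
$$\|\gamma'-b\|\le8\varepsilon,\qquad3\le\|b\|\le4,\qquad b\text{ is }24\text{-Lipschitz}. \tag{13}$$
For $t\ge s+1/20$, inequality (6) gives $\langle w'(s),w(t)\rangle\ge0$. Also $-\langle w'(s),w(s)\rangle=-r(s)r'(s)\ge\varepsilon e^{-s}$, while $|g'(s)(g(t)-g(s))|\le20\varepsilon^2e^{-s}$. Hence
$$\langle\gamma'(s),\gamma(t)-\gamma(s)\rangle\ge\tfrac9{10}\varepsilon e^{-s}\qquad(t\ge s+\tfrac1{20}). \tag{14}$$

Choose a partition $0=t_0<t_1<\cdots\to\infty$ containing the integers such that
$$t_k-t_{k-1}\le\eta_k:=\varepsilon e^{-\lceil t_k\rceil}/100.$$
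Since $g$ is Lipschitz and piecewise semiconvex, $\gamma'$ has one-sided limits everywhere. We may therefore also require that the oscillation of $\gamma'$ on $(t_{k-1},t_k)$ be at most $\varepsilon\eta_k$. Put $z_k=\gamma(t_k)$. By (13),
$$2(t_k-t_{k-1})\le d_k\le5(t_k-t_{k-1}),$$
and (Z1) follows. On $[t_{k-1},t_{k+1}]$ we have $\|\gamma'-b(t_k)\|\le9\varepsilon$. So $q_k$ and $q_{k+1}$ are both within $6\varepsilon$ of $b(t_k)/\|b(t_k)\|$, which proves (Z3).

For (Z2), it suffices to integrate the following inequality over $s\in[t_{k-1},t_k]$:
$$\langle\gamma'(s),\gamma(t)-z_k\rangle\ge10\eta_k\|\gamma(t)-z_k\|\qquad(t>t_k). \tag{15}$$
If $t\ge t_k+1/20$, the left side is at least $90\eta_k-25\eta_k$ by (14), and $\|\gamma(t)-z_k\|\le3$. If $t<t_k+1/20$, put $\Delta=(\gamma(t)-z_k)/(t-t_k)$. By (13), $\|\Delta-b(t_k)\|\le8\varepsilon+3/5$. Hence $\|\Delta\|\ge2$ and $\|\gamma'(s)-\Delta\|\le1$, so $\langle\gamma'(s),\Delta\rangle\ge\|\Delta\|$. This proves (15).

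Finally, let $s=\mu d_k$. The oscillation bound gives
$$\|z_{k-1}+sq_k-\gamma((1-\mu)t_{k-1}+\mu t_k)\|\le\varepsilon\eta_k\,\mu(1-\mu)(t_k-t_{k-1}).$$
Since $\delta$ is $2$-Lipschitz and vanishes on $\gamma$, (Z4) follows. ∎

We can now describe the class of methods and state the main result.

**Algorithm 8.** Let $U\subset H$ be a set of anchors and let $x_0\in C$. Given $x_n$, choose any $u_n\in U$ and any
$$x_{n+1}\in C\cap\operatorname{co}\{u_n,x_n,Tx_n\}. \tag{16}$$

The choices may depend on $C$, on $T$ and on the whole history. With $U=\{0\}$, the class contains (3) for every $\{\alpha_n\}$. It also contains the variant with $\lambda_n=h(x_n)$, the scheme $x_{n+1}=\alpha_nh(x_n)x_n+(1-\alpha_n)Tx_n$, and the scheme that moves all the way to the boundary after each Mann step. With $U=\{u\}$, it contains [6, Algorithm 11].

**Theorem 9.** *Let $C$ be a convex body in an infinite-dimensional real Hilbert space, and let $u\notin C$. There are a convex function $\Phi$ with $1$-Lipschitz gradient, a set $\Omega\subset C$ with nonempty interior, a neighborhood $U$ of $u$, and $\varrho>0$ such that:*

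(i) *$T=P_C(I-\nabla\Phi)$ is nonexpansive and has a unique fixed point $p$;*

(ii) *every sequence generated by Algorithm 8 from $x_0\in\Omega$ satisfies $\|x_n-p\|\ge\varrho$ for all $n$.*

*Proof.* **Step 1: normalization.** The statement is invariant under translations and dilations. Take $v\in\operatorname{int}C$, and let $\psi$ be the Minkowski functional of $C-v$. It is convex and Lipschitz, and $\psi(u-v)>1$. By Lemma 3, $\psi$ has a Fréchet gradient $y^*$ at points $y$ arbitrarily close to $u-v$. Since $\langle y^*,y\rangle=\psi(y)$, we can arrange that $\psi(y)>1$ and $\langle y^*,u-v\rangle>1$. By homogeneity, $y^*$ is also the gradient at $y/\psi(y)$.

Move the boundary point $v+y/\psi(y)$ to the origin, and put $\nu=-y^*/\|y^*\|$ and $E=\nu^\perp$. Then
$$\langle u,\nu\rangle<0\le\langle x,\nu\rangle\qquad(x\in C).$$
By Fréchet differentiability, the convex function $f(w)=\min\{t:w+t\nu\in C\}$ is finite near $0$ in $E$, with $0\le f(w)=o(\|w\|)$. Define
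$$\sigma=-\frac{\langle u,\nu\rangle}{2\|u\|},\qquad\Lambda=\frac5\sigma,\qquad\varepsilon=\frac1{120\Lambda},\qquad Y=\{y:\langle y,\nu\rangle\le-\sigma\|y\|\}.$$
The set $Y$ is a convex cone with $u$ in its interior. After a sufficiently large dilation, $B(u,4)\subset Y$ and $0\le f\le4\varepsilon$ on $E\cap B(0,8)$. Then $f$ is $\varepsilon$-Lipschitz on $E\cap B(0,4)$. Put $U=B(u,1)$ and apply Lemma 7. The points $z_k$ lie on $\partial C$, and $p\in C$.

**Step 2: the set $\Omega$.** We first bound how far a point near a chord can move in the directions of $Y$ and remain in $C$. Suppose that
$$\bar x=z_{k-1}+sq_k,\quad0\le s\le d_k,\qquad x=\bar x+\zeta+y\in C,\quad\|\zeta\|\le\varepsilon,\quad y\in Y.$$
Then $\sigma\|y\|\le\langle\bar x+\zeta,\nu\rangle\le3\varepsilon$. So $\|y\|\le1$ and $\delta(x)$ is defined. Moreover,
$$0\le\delta(x)\le\delta(\bar x)+2\|\zeta\|-(\sigma-\varepsilon)\|y\|.$$
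By (Z4),
$$\|x-\bar x\|\le\Lambda\|\zeta\|+\tfrac14\eta_k\min\{s,d_k-s\}. \tag{17}$$

Put $d_0=d_1$. For $k\ge1$ define
$$r_k=\frac{\eta_k\min\{d_{k-1},d_k\}}{8\Lambda},\qquad\rho_k=\frac{r_k}{12\Lambda},\qquad\rho_k'=\min\Big\{r_k,\frac{\eta_k\rho_{k+1}}{4\Lambda}\Big\},$$
and $m_k=z_{k-1}+4\Lambda r_kq_k$. Set
$$Q_k=\operatorname{co}\big(B(z_{k-1},\rho_k)\cup B(m_k,r_k)\cup B(z_k,\rho_k')\big),$$
$$W_k=C\cap(Q_k+Y),\qquad\Omega=\bigcup_{k\ge1}W_k. \tag{18}$$
Each $W_k$ is convex. The set $\Omega$ contains $C\cap B(z_0,\rho_1)$, so it has nonempty interior.

Every $x\in W_k$ has the form considered in (17), with
$$\bar x=\mu_1z_{k-1}+\mu_2m_k+\mu_3z_k,\qquad\|\zeta\|\le\mu_1\rho_k+\mu_2r_k+\mu_3\rho_k'$$
for some convex weights $\mu_i$. Here $s\ge4\Lambda r_k(\mu_2+\mu_3)$ and $d_k-s\ge(\mu_1+\mu_2)d_k/2$. Thus (17) gives three bounds:
$$\|x-\bar x\|\le\Lambda r_k+\tfrac14\eta_ks, \tag{19}$$
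$$\|x-\bar x\|\le\Lambda\rho_k+\tfrac12s, \tag{20}$$
$$\|x-\bar x\|\le\Lambda\rho_k'+\tfrac12\eta_k(d_k-s). \tag{21}$$
In particular, $W_k\subset B(z_k,2d_k)$, and
$$\|x\|\le3,\qquad\tfrac12\le\|x-p\|\le2\qquad(x\in\Omega). \tag{22}$$
No point lies in infinitely many $W_k$, since by (Z1) no subsequence of $\{z_k\}$ converges strongly.

**Step 3: cones at the vertices.** Define
$$\varphi_k(x)=\langle q_k,x-z_k\rangle-\eta_k\|x-z_k\|,\qquad K_k=\{x:\varphi_k(x)\ge0\},$$
$$N_k=\{t(\zeta-q_k):t\ge0,\ \|\zeta\|\le\eta_k\}.$$
The function $\varphi_k$ is concave and $(1+\varepsilon)$-Lipschitz. Since $K_k=z_k+N_k^\circ$, Lemma 1 gives
$$A_kx:=x-P_{K_k}x=P_{N_k}(x-z_k).$$
We claim that every $x\in W_k$ has the following properties.

(a) $x\in K_j$ for $1\le j\le k-2$.

(b) If $k\ge2$ and $x\notin K_{k-1}$, then $\|x-z_{k-1}\|\le r_k/2$.

(c) If $x\notin W_{k+1}$, then $A_kx=x-z_k$.

For (a), note that (Z2) implies $\|z_i-z_j\|\ge\|z_i-z_{j+1}\|$ for $j<i$. Hence
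$$X:=\Big(1-\frac s{d_k}\Big)\|z_{k-1}-z_j\|+\frac s{d_k}\|z_k-z_j\|\ge\max\big\{s,\min\{d_{k-1},d_k\}\big\}.$$
Concavity and (Z2) give $\varphi_j(\bar x)\ge\eta_jX\ge\eta_kX$. By (19), $\|x-\bar x\|\le\frac38\eta_kX$. So $\varphi_j(x)\ge0$.

For (b), (Z3) and (20) give
$$0>\varphi_{k-1}(x)\ge(1-13\varepsilon)s-(1+\varepsilon)(\Lambda\rho_k+s/2).$$
Thus $s\le3\Lambda\rho_k$, and $\|x-z_{k-1}\|\le6\Lambda\rho_k=r_k/2$.

For (c), suppose that $x-z_k\notin N_k$. Then $\|x-\bar x\|>\eta_k(d_k-s)$, so $\eta_k(d_k-s)<2\Lambda\rho_k'$ by (21). It follows that $\|x-z_k\|\le4\Lambda\rho_k'/\eta_k\le\rho_{k+1}$, and so $x\in W_{k+1}$.

**Step 4: the mapping.** Let $M_k$ be the closed convex hull of $\bigcup_{j\ge k}W_j$. By (Z1) and (Z2), $p\in K_k\cap M_k$. For each $v\in H$ we have $\sup_{x\in M_k}|\langle x-p,v\rangle|\to0$, so $\bigcap_kM_k=\{p\}$. Choose $c_k>0$ decreasing so fast that
$$\sum_kc_k\le\tfrac12,\qquad c_k\le r_k,\qquad4\sum_{j>k}c_j\le c_k\rho_k',$$
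and put
$$\Phi(x)=\frac12\sum_kc_k\big(d(x,K_k)^2+d(x,M_k)^2\big). \tag{23}$$
All the distances are at most $\|x-p\|$. Hence the series and its gradient converge uniformly on bounded sets. The gradient is $1$-Lipschitz, and $I-\nabla\Phi$ is a convex combination of the identity and projections. So $T$ is nonexpansive. Since $\Phi\ge0$ vanishes exactly at $p$, Lemma 1 gives $\operatorname{Fix}(T)=\{p\}$.

**Step 5: invariance of $\Omega$.** Let $x\in\Omega$, and let $k$ be the largest index with $x\in W_k$. We show that $Tx\in W_k$. Since $x\in M_j$ for $j\le k$, properties (a) and (c), together with (22), give
$$-\nabla\Phi(x)=-c_{k-1}A_{k-1}x+c_k(z_k-x)+\omega,\qquad\|\omega\|\le c_k\rho_k'. \tag{24}$$
The first term is absent when $k=1$.

Suppose that this term is zero. Since $x+c_k(z_k-x)\in C$ and $P_C$ is nonexpansive, $Tx=(1-c_k)x+c_kz$ for some $z\in B(z_k,\rho_k')$. Thus $Tx\in C\cap(Q_k+Y)=W_k$.

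Suppose instead that it is nonzero. By (b), the vector $\hat q=(z_k-x)/d_k$ satisfies $\|\hat q-q_k\|\le\varepsilon$. Since $A_{k-1}x\in N_{k-1}$ has norm at most $r_k/2$, we can write
$$-c_{k-1}A_{k-1}x=s_1(q_{k-1}-\zeta),\qquad0<s_1\le r_k,\quad\|\zeta\|\le\varepsilon.$$
Put $\tau=s_1+c_kd_k\le2r_k$. By (24), (Z3) and $\rho_k'\le\varepsilon d_k$,
$$\|-\nabla\Phi(x)-\tau\hat q\|\le14\varepsilon\tau.$$
The point $x+\tau\hat q$ lies in $[x,z_k]\subset C$. Nonexpansiveness of $P_C$ therefore gives $Tx=x+\tau q$ with $\|q-q_k\|\le15\varepsilon$. So $Tx$ lies on the segment from $x$ to $x'=x+4\Lambda r_kq$, and
$$\|x'-m_k\|\le r_k/2+60\Lambda\varepsilon r_k=r_k.$$
Thus $x'\in Q_k$, and again $Tx\in W_k$.

Finally, let $u'\in U$ and $x^+\in C\cap\operatorname{co}\{u',x,Tx\}$. Then $x^+=z+t(u'-z)$ for some $t\in[0,1]$ and $z\in[x,Tx]\subset W_k$. By (22), $u'-z\in B(u,4)\subset Y$. Hence $x^+\in W_k$. Algorithm 8 therefore never leaves $\Omega$, and (22) proves (ii). ∎

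In particular, take $u=0$ and $x_0\in\Omega$. For this mapping $T$, no sequence $\{\alpha_n\}$ satisfies (D1)–(D3).

**Example 10.** Let $\dim H=\infty$, let $u=0$, and let $C$ be a ball missing $0$ or the ellipsoid of [6, Example 8]. In either case $C$ is a ball for an equivalent Hilbert norm. The points $z_k\in\partial C$ converge to $p$ weakly but not strongly, so $p\in\operatorname{int}C$. Thus the failure occurs even when the initial point and the unique fixed point are both interior points of $C$.

We finish with the iteration (3) on an arbitrary closed convex set.

**Theorem 11.** *Let $C\subset H$ be nonempty, closed and convex, and let $\{\alpha_n\}$ satisfy (2).*

(i) *For every nonexpansive $T:C\to C$ with a fixed point and every $x_0\in C$, the sequence (3) converges weakly to a fixed point. If (D2) holds, it converges strongly to $x^\dagger$.*

(ii) *The convergence is strong for all such $T$ and $x_0$ if and only if $0\in C$ or $C$ is boundedly compact.*

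*Proof.* (i) If $\lim\lambda_n<1$, then (D1)–(D3) hold and [6, Theorem 10] applies. So assume that $\lambda_n\to1$. Put $\gamma_n=\alpha_n(1-\lambda_n)=o(\alpha_n)$ and $\tau_n=(1-\alpha_n)^2$. Then
$$x_{n+1}=(1-\tau_n)x_n+\tau_nTx_n-\gamma_nx_n=(1-\gamma_n)w_n,\qquad w_n\in[x_n,Tx_n].$$
For $z\in\operatorname{Fix}(T)$ we get $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|z\|\}$, so $\{x_n\}$ is bounded. Let $R_n=\|x_n-Tx_n\|$. A Mann step does not increase the residual. Hence, for a constant $M$ depending on $z$,
$$\begin{aligned}
R_{n+1}&\le R_n+M\gamma_n,\\
\|x_{n+1}-z\|^2&\le\|x_n-z\|^2-\tau_n(1-\tau_n)R_n^2+M\gamma_n.
\end{aligned} \tag{25}$$

Fix $L>0$. For large $n$, choose $m=m(n)$ with $L\le\sum_{i=m}^{n-1}\alpha_i\le L+1$. Then $m\to\infty$ and $\sum_{i=m}^{n-1}\gamma_i\to0$. Thus $R_i\ge R_n-o(1)$ uniformly for $m\le i\le n$. Since $\tau_i(1-\tau_i)\ge\alpha_i$ for large $i$, summing (25) gives
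$$L\limsup_nR_n^2\le\sup_n\|x_n-z\|^2.$$
As $L$ is arbitrary, $R_n\to0$.

If $\sum\gamma_n<\infty$, then $\|x_n-z\|$ converges by (25), and Lemma 2(i) gives weak convergence. If $\sum\gamma_n=\infty$, use
$$\|x_{n+1}-x^\dagger\|^2\le(1-\gamma_n)\|x_n-x^\dagger\|^2+2\gamma_n\langle-x^\dagger,x_{n+1}-x^\dagger\rangle.$$
All weak cluster points are fixed points, so the inner product has nonpositive upper limit. Lemma 2(ii) gives $x_n\to x^\dagger$.

(ii) Sufficiency follows from (i), because $\lambda_n=0$ when $0\in C$. Suppose now that $0\notin C$ and that $C$ is not boundedly compact. Take $x_0=h(x)x$ for some $x\in C$. Then $h(x_0)=1$, so $x_{n+1}\in[x_n,Tx_n]$ for all $n$ and all $T$. It suffices to find $T$ for which every sequence with this property that starts at $x_0$ stays away from $\operatorname{Fix}(T)$. This problem is invariant under translation.

Choose $y_i\in C$ with $y_i\rightharpoonup p$ and $\inf\|y_i-p\|>0$. Replacing $y_i$ by $(y_i+y_1)/2$ if necessary, we may assume that $p\ne x_0$. Translate so that $p=0$, and put $v_0=x_0/\|x_0\|$ and $v_i=y_i/\|y_i\|$. Let $\varepsilon>0$ be small. After passing to a subsequence, the Gram–Schmidt process gives orthonormal vectors $e_i\perp v_0$ with $\|v_i-e_i\|\le\varepsilon^3e^{-i}$. With $a$ the wave of order $3$ over $\{e_i\}$, put
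$$\gamma(t)=(1+\varepsilon e^{-t})\sum_{i\ge1}a_i(t)v_i+\varepsilon^2e^{-t}v_0.$$
This curve and its derivative differ from $(1+\varepsilon e^{-t})a(t)$ and its derivative by $O(\varepsilon^2e^{-t})$, with an absolute constant. So (12)–(14) hold for small $\varepsilon$, with $b=(1+\varepsilon e^{-t})a'$. These three estimates were all that the proof of (Z1) and (Z2) used. Hence (Z1) and (Z2) hold for points $\gamma(t_k)$ chosen as in Lemma 7.

For small $\varepsilon$ we also have $\langle v_0,\gamma'(t)\rangle\le-\frac12\varepsilon^2e^{-t}$ and $\|\gamma(t)-\gamma(0)\|\le8(1-e^{-t})$. Therefore, for small $c>0$ and all $t\ge0$,
$$\langle c\gamma(0)-x_0,\gamma(t)-\gamma(0)\rangle\ge0.$$
For small $c$, moreover, every $c\gamma(t)$ is a convex combination of $0$, $x_0$ and three of the $y_i$, so it lies in $C$. Put
$$z_0=x_0,\qquad z_k=c\gamma(t_{k-1}),\qquad L_k=\overline{\operatorname{co}}\{z_j:j\ge k\}\qquad(k\ge1).$$
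Then $\bigcap L_k=\{0\}$, and $P_{L_k}$ maps the segment $[z_{k-1},z_k]$ to $z_k$. Every point of this segment consequently has norm at least $\|z_k\|\ge c$.

Choose $0<\beta_1<\beta_2<\dots<c/2$, and put
$$V_k=\operatorname{co}\big(B(z_{k-1},\beta_{2k})\cup B(z_k,\beta_{2k+1})\big).$$
Points of $V_k$ have norm greater than $c/2$. Since $z_k\rightharpoonup0$, a point lying in infinitely many $V_k$ would have norm at most $c/2$. So there is no such point.

Let $x\in V_k\setminus V_{k+1}$. For some $\bar x=\mu z_{k-1}+(1-\mu)z_k$ with $\mu\in[0,1]$,
$$\|x-\bar x\|\le\mu\beta_{2k}+(1-\mu)\beta_{2k+1}.$$
For $j<k$ we have $\bar x\in L_j$, and hence $P_{L_j}x\in V_k$. Since $\|x-z_k\|>\beta_{2k+2}$, we have $\mu\|z_k-z_{k-1}\|>\beta_{2k+2}-\beta_{2k+1}$. Therefore
$$\|P_{L_k}x-z_k\|\le\|x-\bar x\|\le\beta_{2k+1}-\kappa_k,$$
where $\kappa_k>0$ does not depend on $x$.

Take $T=\sum c_kP_{L_k}$, where $c_k>0$, $\sum c_k=1$ and $\operatorname{diam}(L_1)\sum_{j>k}c_j\le c_k\kappa_k$. This is a nonexpansive self-mapping of $C$, and $\operatorname{Fix}(T)=\{0\}$ by Lemma 1. The weighted mean of the points $P_{L_j}x$ with $j\ge k$ lies in $B(z_k,\beta_{2k+1})$. Hence $Tx\in V_k$, and so $[x,Tx]\subset V_k$. Since $x_0\in V_1$, all iterates remain in $\bigcup V_k$, at distance greater than $c/2$ from the fixed point. ∎

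**Remark 12.** The hypothesis $u\notin C$ in Theorem 9 cannot be removed, since for $u\in C$ Algorithm 8 contains Halpern's scheme (1). Infinite dimension is needed by Theorem 11. We do not know whether Theorem 9 extends to every closed convex set that is not boundedly compact. For sets with empty interior, Theorem 11 settles the question only for the iteration (3).
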